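\documentclass[10pt,reqno]{amsart}
\usepackage[hmargin=1in,height=8.8in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\tI}{\tilde{I}}
\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}
\newcommand{\dz}{\Delta z}
\newcommand{\eps}{\varepsilon}

\title[Convergence of the Iterated Implicit Scheme]{A Short Convergence Proof for the Iterated Implicit Scheme for the American Put under Jump Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bayraktar and Xing price the American put for a finite activity jump diffusion by iterating a tridiagonal obstacle problem. We give an elementary proof of their convergence theorem, which concerns the fully implicit scheme with nonnegative coefficients. On a fixed mesh the iterates increase to the discrete solution exponentially fast. The discrete solution converges uniformly to the price as the mesh is refined, provided that the errors of the boundary data and of the jump quadrature vanish. The proof compares both the price and the scheme with Bermudan options on random walks. It uses neither free boundary regularity nor Sobolev or viscosity solutions.
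\end{abstract}

\maketitle

\section{Introduction}

When the stock price can jump, as in the models of Merton \cite{merton} and of Kou and Wang \cite{kw}, an implicit finite difference scheme for the American put couples all the nodes of the grid. Bayraktar and Xing \cite{bx} avoid the resulting full matrix by evaluating the jump term at the previous iterate, so that each iteration is a problem of Black--Scholes type. Their convergence theorem \cite[Propositions 3.1--3.4]{bx} makes four assertions about the fully implicit scheme: the iterates increase, they are bounded by the strike, they converge to the discrete solution at an explicit exponential rate, and the discrete solution converges to the price as the mesh is refined.

We prove all four. The first three follow together from the discrete maximum principle (see Proposition~\ref{prop:iter}). The difficulty lies in the fourth. The argument for it in \cite{bx} has two inputs. One is the convergence of a continuous time iteration, which Bayraktar \cite{b} obtains along with the regularity theory of the free boundary problem. The other is an error bound for each discretized obstacle problem. That bound is inferred from the formal order of the scheme and is not proved, and the solutions lack the smoothness that the formal computation requires. We use neither input. Starting from the definition of the price, we bound the error by $C(\dt+\dx^2)^{1/4}$ plus the contributions of the boundary data and the quadrature (see Proposition~\ref{prop:error}). These contributions vanish for the usual boundary data when the truncation intervals exhaust the line and the jump density is continuous almost everywhere (see Proposition~\ref{prop:conv}). Conditions of this kind are tacit in \cite{bx} and cannot be omitted (see Remark~\ref{rem:needed}).

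Complete convergence proofs for related schemes rest on one of several general theories. Variational inequalities in Sobolev spaces are used in \cite{jll} and, with jumps, in \cite{zhang}. The method of Barles and Souganidis \cite{bs} needs the viscosity characterization of the price and a comparison theorem; see \cite{zd} for an application with jumps. Limit theorems for stopping problems, such as those of \cite{ct}, work with convergence of processes and filtrations. The closest work to ours is based on Krylov's smoothing method \cite{krylov}; see \cite{bj}, \cite{jakobsen} for optimal stopping, and \cite{bjk} for integro-differential Bellman equations. In particular, \v{S}i\v{s}ka \cite{siska} obtains the same exponents as we do for diffusions with variable coefficients. He uses randomized stopping, the theory of normalized Bellman equations in \cite{gs}, and a separate localization argument. Bermudan options appear in the analysis of a Markov chain method in \cite{wznh}, which gives an iterated limit, first in the space mesh and then in the exercise dates.

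Our simplification comes from one observation (see Proposition~\ref{prop:compare}). The implicit obstacle scheme on a bounded interval stays close to an explicit Bermudan recursion on the whole line, and the discrepancy does not accumulate over the time steps. This removes the complementarity problem and the boundary at once. What remains is to compare two Bermudan recursions, which takes a short induction and needs no regularity in time. The other ingredients are known. Smoothing one solution and then exchanging the roles of the two is Krylov's idea; see \cite{bjkl} for an abstract treatment. Rounding stopping times is classical. The reading of an implicit step as an exponential waiting time is familiar from Carr \cite{carr}, and our recursion is the one for stopping at Poisson times; see \cite{dw} and \cite[(3.6)]{st}. The contraction constant is computed as in \cite[Proposition 3.3]{bx}.

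Section 2 sets up the model and the Bermudan recursions. Section 3 describes the algorithm and proves its convergence. Section 4 comments on the hypotheses.

\section{Optimal Stopping Problems for Random Walks Approximating the American Option Price}

Let the logarithmic return of the stock be
\[
X_t=\nu t+\sigma W_t+\sum_{i=1}^{N_t}Z_i .
\]
Here $\sigma>0$, $W$ is a Brownian motion, $N$ is a Poisson process of rate $\lambda>0$, the $Z_i$ have law $F$, and all of these are independent. The interest rate is $r\ge0$. The risk neutral drift is $\nu=r+\lambda-\lambda\int e^zF(dz)-\sigma^2/2$, where the integral is assumed finite. With $g(x)=(K-e^x)^+$, the price of the put at log-price $x$ and time $t$ is
\[
u(x,t)=\sup_{0\le\tau\le T-t}\E\left[e^{-r\tau}g(x+X_\tau)\right],
\]
the supremum being over stopping times of $X$. We fix $\dt=T/M$ and count steps to maturity, writing $u^k=u(\cdot,T-k\dt)$ for $0\le k\le M$. Clearly $g\le u^k\le K$.

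Let $\|\cdot\|$ be the supremum norm, and set
\[
P_tf(x)=e^{-rt}\E f(x+X_t),\qquad If(x)=\int f(x+z)F(dz),\qquad
\cG f=\tfrac12\sigma^2f''+\nu f'-(r+\lambda)f+\lambda If .
\]
If $f$, $f'$ and $f''$ are bounded and continuous, Dynkin's formula reads
\begin{equation}\label{eq:dynkin}
P_tf-f=\int_0^tP_s\cG f\,ds .
\end{equation}

Let $\cC$ be the set of $K$-Lipschitz functions from $\R$ to $[0,K]$. It contains $g$ and is closed under the pointwise maximum $\vee$. By an \emph{averaging operator} we mean a map $Pf(x)=\int f(x+y)\pi(dy)$, where $\pi$ is a nonnegative measure of mass at most one. Such operators commute with each other, preserve order and $\cC$, and do not increase the norm. They also satisfy $P(f+c)\le Pf+c$ for constants $c\ge0$. Each of them defines a sequence in $\cC$ by
\begin{equation}\label{eq:berm}
b_P^0=g,\qquad b_P^k=P\left(g\vee b_P^{k-1}\right),\quad k\ge1 .
\end{equation}
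These are the continuation values of a Bermudan option on the killed random walk with step law $\pi$.

\begin{proposition}\label{prop:round}
For $P=P_{\dt}$ and $0\le k\le M$ we have $0\le u^k-b_P^k\le\sup_{s\le\dt}\|P_sg-g\|$.
\end{proposition}

\begin{proof}
Let $k\ge1$. By backward induction, the Snell envelope of the rewards $e^{-rj\dt}g(x+X_{j\dt})$, $1\le j\le k$, is $e^{-rj\dt}(g\vee b_P^{k-j})(x+X_{j\dt})$. Hence $b_P^k(x)$ is the supremum of $\E[e^{-r\tau}g(x+X_\tau)]$ over stopping times with values in $\{\dt,\dots,k\dt\}$, and so $b_P^k\le u^k$. Given any stopping time $\tau\le k\dt$, let $\tau'$ be the first of these dates with $\tau'\ge\tau$. It is a stopping time and a function of $\tau$, and $\tau'-\tau\le\dt$. By the strong Markov property,
\[
b_P^k(x)\ge\E\left[e^{-r\tau'}g(x+X_{\tau'})\right]
=\E\left[e^{-r\tau}(P_{\tau'-\tau}g)(x+X_\tau)\right]
\ge\E\left[e^{-r\tau}g(x+X_\tau)\right]-\sup_{s\le\dt}\|P_sg-g\| . \qedhere
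\]
\end{proof}

Next we compare the recursions of two different operators. For $\eps>0$, let $\Phi$ be convolution with the centered Gaussian density of variance $\eps^2$. It is an averaging operator, and $\|\Phi f-f\|\le K\eps$ for $f\in\cC$.

\begin{proposition}\label{prop:smooth}
Let $P$ and $Q$ be averaging operators and let $\gamma=\sup_{f\in\cC}\|(P-Q)\Phi f\|$. Then
\[
\|b_P^k-b_Q^k\|\le 2K\eps+k\gamma,\qquad k\ge0 .
\]
\end{proposition}

\begin{proof}
Put $c_k=K\eps+k\gamma$. We claim that $b_P^k\le\Phi b_Q^k+c_k$. For $k=0$ this is $g\le\Phi g+K\eps$. Assume it for $k-1$ and let $f=g\vee b_Q^{k-1}$. Then $g\vee b_P^{k-1}\le\Phi f+c_{k-1}$, and therefore
\[
b_P^k\le P\Phi f+c_{k-1}\le Q\Phi f+c_k=\Phi b_Q^k+c_k .
\]
The claim gives $b_P^k\le b_Q^k+2K\eps+k\gamma$. Now exchange $P$ and $Q$.
\end{proof}

\section{The Implicit Algorithm and its Convergence Analysis}

\subsection{The algorithm}

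Let $G=x_{min}+\dx\,\mathbb{Z}$, let $x_{max}\in G$ exceed $x_{min}$, and let $D=G\cap(x_{min},x_{max})$ be the finite set of interior nodes. The jump integral is replaced by a quadrature with weights $q_j$ and nodes $z_j=z_{min}+j\dz$, $0\le j<J$, where $J\dz=z_{max}-z_{min}$. Values between grid points are interpolated linearly. Thus, if $z_j=(i_j+\alpha_j)\dx$ with $i_j\in\mathbb{Z}$ and $0\le\alpha_j<1$,
\[
\tI f(x)=\sum_{j=0}^{J-1}q_j\left[(1-\alpha_j)f(x+i_j\dx)+\alpha_jf(x+(i_j+1)\dx)\right].
\]
In \cite{bx}, $F$ has a density $\rho$ and $q_j=\rho(z_j)\dz$. Define
\[
p_\pm=\frac{\sigma^2\dt}{2\dx^2}\pm\frac{\nu\dt}{2\dx},\qquad
p_0=p_-+p_++(r+\lambda)\dt,\qquad
\eta=\frac{1}{1+(r+\lambda)\dt},
\]
and, for functions on $G$ or on $\R$,
\[
H_0f=(1+p_0)f-p_-f(\cdot-\dx)-p_+f(\cdot+\dx),\qquad H=H_0-\lambda\dt\,\tI .
\]
Dirichlet data $\psi^k$, $1\le k\le M$, are prescribed on $G\setminus D$; the usual choice is $\psi^k=g$. We assume throughout that
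\begin{equation}\label{eq:ass}
p_\pm\ge0,\qquad q_j\ge0,\qquad \sum_jq_j\le1,\qquad g\le\psi^k\le K .
\end{equation}
The first condition says that $|\nu|\dx\le\sigma^2$. No relation between $\dt$ and $\dx$ is imposed.

Call an array $v=(v^k)_{0\le k\le M}$ of functions on $G$ \emph{admissible} if $v^0=g$ and $v^k=\psi^k$ off $D$ for $k\ge1$. The fully implicit scheme asks for an admissible $\tu$ such that
\begin{equation}\label{eq:scheme}
\min\left\{H\tu^k-\tu^{k-1},\ \tu^k-g\right\}=0\quad\text{on }D,\qquad 1\le k\le M .
\end{equation}
For admissible $v$, let $\cJ v$ be the admissible solution $w$ of the tridiagonal problems
\begin{equation}\label{eq:J}
\min\left\{H_0w^k-w^{k-1}-\lambda\dt\,\tI v^k,\ w^k-g\right\}=0\quad\text{on }D,\qquad 1\le k\le M .
\end{equation}
This solution exists and is unique, because the $k$-th problem can be written as
\[
w^k=g\vee\frac{p_-w^k(\cdot-\dx)+p_+w^k(\cdot+\dx)+w^{k-1}+\lambda\dt\,\tI v^k}{1+p_0}\quad\text{on }D,
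\]
and the right side is a contraction in $w^k|_D$. The algorithm starts from the admissible array $\tu_0$ that equals $g$ on $D$, and sets $\tu_{n+1}=\cJ\tu_n$. Equations \eqref{eq:scheme} and \eqref{eq:J} are (3.5) and (3.10) of \cite{bx} with $\theta=1$ and $k=M-m$.

\subsection{Convergence of the algorithm}

We use the following maximum principle, which is immediate from \eqref{eq:ass}. If a function $h$ on $G$ attains a positive maximum at $x$, then
\begin{equation}\label{eq:max}
h(x)\le\eta H_0h(x)\qquad\text{and}\qquad h(x)\le Hh(x).
\end{equation}
We begin with a fixed mesh. For arrays, suprema and norms are taken over all $k$ and all of $G$.

\begin{proposition}\label{prop:iter}
Under \eqref{eq:ass}, the scheme \eqref{eq:scheme} has a unique admissible solution $\tu$. Moreover,
\[
g\le\tu_0\le\tu_1\le\dots\le\tu\le K\qquad\text{and}\qquad
\|\tu-\tu_n\|\le K\kappa^n,\quad\text{where }\kappa=(1-\eta^M)\frac{\lambda}{\lambda+r}<1 .
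\]
\end{proposition}

\begin{proof}
Let $w=\cJ v$ and $\bar w=\cJ\bar v$, and put $a=\sup(v-\bar v)^+$ and $a_k=\sup(w^k-\bar w^k)^+$. If $a_k>0$, it is attained at a point of $D$. There $w^k>\bar w^k\ge g$, so the first entry of \eqref{eq:J} is zero for $w$, while it is nonnegative for $\bar w$. Subtracting and using \eqref{eq:max}, we get $a_k\le\eta(a_{k-1}+\lambda\dt\,a)$. This also holds if $a_k=0$. Since $a_0=0$ and $\lambda\dt(\eta+\dots+\eta^M)=\kappa$,
\begin{equation}\label{eq:onesided}
\sup(\cJ v-\cJ\bar v)^+\le\kappa\,\sup(v-\bar v)^+ .
\end{equation}
So $\cJ$ is both order preserving and a contraction. Its fixed points are the solutions of \eqref{eq:scheme}, and hence $\tu$ exists and is unique. As $\tu_0\le\tu_1$, the iterates increase to $\tu$, with $\|\tu-\tu_n\|\le\kappa^n\|\tu-\tu_0\|$.

It remains to check that $v\le K$ implies $w\le K$. Suppose that $w^{k-1}\le K$ but $w^k$ has a maximum above $K$, necessarily at some $x\in D$. Then $w^k(x)>g(x)$, and \eqref{eq:J} and \eqref{eq:max} give $w^k(x)\le\eta(1+\lambda\dt)K\le K$, a contradiction.
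\end{proof}

We now connect the scheme with Section 2. On bounded functions on $\R$ we have $H=(1+p_0)(1-R)$, where $R$ is an averaging operator of mass at most $p_0/(1+p_0)$. Consequently
\[
Q=H^{-1}=\frac{1}{1+p_0}\sum_{i\ge0}R^i
\]
is an averaging operator.

\begin{proposition}\label{prop:compare}
Assume \eqref{eq:ass}. Let $c\ge\|Qg-g\|$ be such that $|\psi^k-b_Q^k|\le c$ on $G\setminus D$ for $1\le k\le M$. Then $|\tu^k-b_Q^k|\le c$ on $G$ for $0\le k\le M$.
\end{proposition}

\begin{proof}
The case $k=0$ is trivial. Assume the bound for $k-1$. Since $\tu^{k-1}=g\vee\tu^{k-1}$ and $Hb_Q^k=g\vee b_Q^{k-1}$,
\[
|\tu^{k-1}-Hb_Q^k|\le c\quad\text{on }G .
\]
Let $h=\tu^k-b_Q^k$. If $\sup h>c$, the supremum is attained at some $x\in D$. At this point $\tu^k>b_Q^k+c\ge Qg+c\ge g$, so that $H\tu^k(x)=\tu^{k-1}(x)$. Then \eqref{eq:max} gives the contradiction
\[
h(x)\le Hh(x)=\tu^{k-1}(x)-Hb_Q^k(x)\le c .
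\]
If $\inf h<-c$, the infimum is attained at some $x\in D$, and \eqref{eq:max} applied to $-h$ gives the contradiction
\[
h(x)\ge Hh(x)\ge\tu^{k-1}(x)-Hb_Q^k(x)\ge-c . \qedhere
\]
\end{proof}

The price is thus close to $b_P^k$ with $P=P_{\dt}$, and the scheme is close to $b_Q^k$. By Proposition~\ref{prop:smooth}, we only need to compare $P$ and $Q$ on smooth functions. Denote the errors of the boundary data and of the quadrature by
\[
\beta=\max_{1\le k\le M}\,\sup_{G\setminus D}|\psi^k-u^k|,\qquad \delta=\sup_{f\in\cC}\|\tI f-If\| .
\]

\begin{proposition}\label{prop:error}
Under \eqref{eq:ass}, there is a constant $C$, depending only on $\sigma$, $\nu$, $r$, $\lambda$ and $T$, such that
\begin{equation}\label{eq:error}
\max_{0\le k\le M}\,\sup_G|\tu^k-u^k|\le CK(\dt+\dx^2)^{1/4}+\beta+2\lambda T\delta .
\end{equation}
\end{proposition}

\begin{proof}
Take $P=P_{\dt}$ and $\eps=(\dt+\dx^2)^{1/4}$. We may assume that $\eps\le1$, since the left side is at most $K$. The constant $C$ may change from line to line.

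Let $f\in\cC$ and $\phi=\Phi f\in\cC$. Placing one derivative on $f$ and the others on the Gaussian density gives $\|\phi^{(j)}\|\le CK\eps^{1-j}$ for $1\le j\le4$. Write $H=1-\dt\,\tilde\cG$. The operator $\tilde\cG$ is $\cG$ with central differences in place of derivatives and $\tI$ in place of $I$. The derivative bounds and Taylor's formula yield
\[
\|\cG\phi\|+\|\cG^2\phi\|\le CK\eps^{-3},\qquad
\|(\cG-\tilde\cG)\phi\|\le CK\dx^2\eps^{-3}+\lambda\delta .
\]
Since $\tilde\cG$ commutes with $P$, \eqref{eq:dynkin} gives
\[
(P-Q)\phi=Q(HP\phi-\phi)
=Q\left[\int_0^{\dt}(P_s-P)\cG\phi\,ds+\dt\,P(\cG-\tilde\cG)\phi\right].
\]
Applying \eqref{eq:dynkin} to $\cG\phi$ shows that $\|(P_s-P)\cG\phi\|\le\dt\|\cG^2\phi\|$. Hence the constant of Proposition~\ref{prop:smooth} satisfies
\[
\gamma\le\dt\left(CK(\dt+\dx^2)\eps^{-3}+\lambda\delta\right)=\dt\,(CK\eps+\lambda\delta).
\]
Taking $f=g$, we also have, for $s\le\dt\le\eps^4$,
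\[
\|P_sg-g\|\le2K\eps+\dt\|\cG\Phi g\|\le CK\eps,\qquad
\|Qg-g\|\le\|Pg-g\|+2K\eps+\gamma .
\]
These estimates and Propositions~\ref{prop:round} and~\ref{prop:smooth} show that $\|Qg-g\|$ and all the $\|u^k-b_Q^k\|$ are at most $B=CK\eps+\lambda T\delta$. Proposition~\ref{prop:compare} therefore applies with $c=\beta+B$, and $|\tu^k-u^k|\le\beta+2B$ on $G$.
\end{proof}

\begin{proposition}\label{prop:conv}
Consider a sequence of meshes satisfying \eqref{eq:ass}, along which $\dt,\dx,\dz\to0$, $x_{min},z_{min}\to-\infty$ and $x_{max},z_{max}\to\infty$. Suppose that $\psi^k=g$ at the nodes $x\ge x_{max}$, and that $q_j=\rho(z_j)\dz$ for an almost everywhere continuous density $\rho$ of $F$. Then
\[
\max_{0\le k\le M}\,\sup_G|\tu^k-u^k|\to0 .
\]
The same holds for $\tu_n$ in place of $\tu$ if $n\to\infty$ along the sequence, however slowly.
\end{proposition}

\begin{proof}
We show that $\beta$ and $\delta$ tend to zero. For $x\le x_{min}$, both $\psi^k(x)$ and $u^k(x)$ lie in $[g(x),K]$, an interval of length at most $e^{x_{min}}$. For $x\ge x_{max}$,
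\[
0\le u^k(x)-g(x)\le K\,\mathbb{P}\Big(\inf_{t\le T}X_t<\log K-x_{max}\Big).
\]
The paths of $X$ are bounded on $[0,T]$, so $\beta\to0$.

Let $\bar\rho$ equal $\rho(z_j)$ on $[z_j,z_j+\dz)$ for $0\le j<J$, and zero elsewhere. Then $\bar\rho\to\rho$ almost everywhere and $\int\bar\rho\le1=\int\rho$. By the definition of $\cC$ and dominated convergence,
\[
\frac{\delta}{K}\le\dx+\dz+\int|\rho-\bar\rho|\le\dx+\dz+2\int(\rho-\bar\rho)^+\to0 .
\]
The first assertion now follows from \eqref{eq:error}. The second follows from Proposition~\ref{prop:iter}, since $\kappa\le1-\eta^M\le1-e^{-(r+\lambda)T}$ on every mesh.
\end{proof}

Proposition~\ref{prop:iter} contains Propositions 3.1--3.3 of \cite{bx}, with their constant $\tilde K$ equal to $K$. Proposition~\ref{prop:conv} gives their Proposition 3.4, uniformly over the grid.

\section{The Scope of the Convergence Result}

\begin{remark}\label{rem:needed}
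In \cite{bx} the Dirichlet data are left unspecified, and the limit is stated only for $\dt,\dx,\dz\to0$. Something more has to be understood. The left side of \eqref{eq:error} is at least $\beta$, so $\beta\to0$ is necessary for uniform convergence. Even pointwise convergence fails if $x_{max}\ge\log K$ stays fixed and $\psi^k=g$, because then $\tu^M(x_{max})=0<u(x_{max},0)$.

Some regularity of $\rho$ is needed as well, since a density can be redefined to vanish at every node of a sequence of quadratures. The Gaussian and double exponential densities are continuous almost everywhere. For an arbitrary law $F$ one can use $q_j=F([z_j,z_j+\dz))$ instead. Then $\delta/K\le\dx+\dz+F(\R\setminus[z_{min},z_{max}))$, and the conclusions of Proposition~\ref{prop:conv} hold again.

Finally, condition (3.9) of \cite{bx} is printed as $\sum_j\rho(z_j)\le1$. We have read it with the factor $\dz$, which is a weaker requirement when $\dz\le1$.
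\end{remark}

\begin{remark}
When $x+z_j$ falls outside $[x_{min},x_{max}]$, we interpolated the boundary data. If $\psi^k$ is given by a function in $\cC$ on each side of the interval, one may instead evaluate it at $x+z_j$ directly. This adds to $\tI v^k$ a term of size at most $K\dx$ that does not depend on $v$. The term cancels in the proof of \eqref{eq:onesided}, and the quadrature is still at most $K$ when $v\le K$, so Proposition~\ref{prop:iter} is unchanged. The induction in Proposition~\ref{prop:compare} goes through with the bound $c+k\lambda\dt K\dx$ at step $k$. Thus Propositions~\ref{prop:error} and~\ref{prop:conv} hold under this convention too.
\end{remark}

\begin{remark}
As in \cite{bx}, the proofs concern the fully implicit scheme and not the Crank--Nicolson variant used in the experiments there. We do not claim that the exponent in \eqref{eq:error} is optimal, nor do we prove the formal order $\dt+\dx^2+\dz^2$ invoked in the proof of \cite[Proposition 3.4]{bx}. The convergence theorem does not need it.
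\end{remark}

\end{document}
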